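# Multiple equilibria of stiffest designs for structural hemivariational inequalities in contact problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity analysis for elastic contact with nonmonotone friction relies on a smallness condition that makes the equilibrium unique. This condition depends on the design. We ask whether the stiffest design still has a single equilibrium of least energy, as every fixed design does for generic loads. The answer is negative. For every slip-weakening law with positive residual friction and finite fracture energy, and for every $N$, we find an open set of loads and volumes in plane elasticity for which each optimal design has at least $N$ equilibria of least energy. For the linear slip-weakening law, we find an open set on which each optimal design has a continuum of them and lies exactly at the uniqueness threshold. The results hold for both shapes and phase fields. In both cases the energy is not shape differentiable at the optimum, and the shape gradient computed from one least-energy equilibrium stays away from zero at all nearly optimal designs.

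## 1. Introduction

Elastic structures often rest on supports whose frictional resistance drops once sliding begins. The friction potential is then nonconvex, and equilibrium is described by a hemivariational inequality. Tan, Feng and Zhu [1] recently developed shape and phase field design methods for such structures. Their analysis assumes that the weakening rate is small compared with a Steklov-type eigenvalue of the body, which makes the equilibrium unique [2]. However, nothing in the design problem keeps this eigenvalue large.

Without the smallness condition a body may have several equilibria [3]. It is natural to select those of least potential energy, which we call *ground states*. A fixed design has only one ground state for generic loads (Remark 3.1). This suggests a question: *does the stiffest design also have a unique ground state for generic loads, and if not, how many can it have?*

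For convex contact laws the question does not arise. Stiffness optimization with unilateral contact has a saddle point formulation [4], and the Tresca energy has a linear shape derivative [5, 6]. Nonunique states are allowed in the existence results of [7] and in the phase field model of [8]. In [9], shapes are optimized to tune the energy gaps between given solution branches. The closest phenomenon is the coincidence of failure modes in optimized structures [10]. Examples are the double buckling load of the optimal clamped column [11, 12] and the multiple worst loads of robust design [13]. Those coincidences concern eigenvalues of linear problems. We know of no earlier result in which optimization forces arbitrarily many equilibria under a single load.

We answer the question for thin strips in plane elasticity. Theorem 1 shows that the ground states of optimal designs fill out an explicit arc as the strip becomes thin. It covers the exponential law of [1] and every smoothed version of it used there. Theorem 2 treats linear weakening, where the ground states form a continuum already at positive thickness. Theorem 3 gives the consequences for shape gradients. All three results are stable under perturbations of the loads and the volume.

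The limit problem is a game between the designer and the state. We solve it with a probability measure on states, a classical device also used for nonconvex mechanical energies in [14]. In Theorem 1 the solution is a tapered bar whose energy release rate is constant on an interval. Related tapers are built deliberately in fracture testing and adhesion [15, 16]. The main difficulty is that convergence of energies only produces *approximate* ground states of the strip. To obtain exact ones, we pass to the limit in the optimality condition. This requires showing that nearly optimal designs lose no stiffness to microstructure.

Section 2 sets up the design problems, and Section 3 derives their optimality condition. Section 4 analyzes thin strips. The theorems are proved in Section 5, and Section 6 concludes. Two estimates are proved in the Appendix.

## 2. Modelling stiffest designs without the smallness condition

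### 2.1. Ground states and design problems

Fix $\delta\in(0,1)$, $p\ge1$ and a positive definite isotropic elasticity tensor $\mathbb C$. Choose the unit of stress so that
$$\varepsilon_*:=\mathbb C^{-1}(e_1\otimes e_1)=\operatorname{diag}(1,-\nu_*).$$
Then $\mathbb C\varepsilon_*:\varepsilon=\varepsilon_{11}$ for every strain $\varepsilon$. For $0<h<1$, in coordinates $(x,y)$, let
$$D=(0,1)\times(0,h),\quad B=(0,1)\times(0,\delta h),\quad \Gamma_C=(0,1)\times\{0\},\quad \Gamma_N=\{0\}\times(0,\delta h).$$
The body is clamped at $x=1$ and is in bilateral contact on $\Gamma_C$. Thus displacements belong to
$$\mathbf V_1=\{u\in H^1(D;\mathbb R^2):\ u=0\text{ on }\{x=1\},\ u_2=0\text{ on }\Gamma_C\}.$$
We write $u_\tau=u_1(\cdot,0)$ and $\bar u(x)=(\delta h)^{-1}\int_0^{\delta h}u_1(x,y)\,dy$.

A design $\phi$ has a stiffness coefficient $k$ and a penalty $\mathcal R(\phi)$. We consider two classes.

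**(S) Shapes.** Here $\phi=k=\mathbf 1_{\{y<\theta(x)\}}$, where $\theta:[0,1]\to[\delta h,h]$ is Lipschitz, and $\mathcal R(\phi)=\|\theta'\|_\infty$.

**(P) Phase fields.** Here $\phi\in H^1(D;[0,1])$ and $k=\max(\phi^p,\delta)$. For parameters $\eta,\varsigma>0$,
$$\mathcal R(\phi)=\eta\int_D\Big(\frac\varsigma2|\nabla\phi|^2+\frac1\varsigma\phi^2(1-\phi)^2\Big).$$

We identify displacements that agree on $\Omega=\{k>0\}$. In class (S), every field in $H^1(\Omega;\mathbb R^2)$ satisfying the boundary conditions extends to $\mathbf V_1$ by the reflection $y\mapsto\theta-\delta(y-\theta)$.

The potential energy, normalized by the thickness, is
$$E(\phi,u)=\frac12a_\phi(u,u)+\int_0^1j_h(x,u_\tau)-\ell(u),\qquad a_\phi(u,w)=\frac1h\int_Dk\,\mathbb C\varepsilon(u):\varepsilon(w). \tag{2.1}$$
The load is
$$\ell(u)=P\bar u(0)+\int_0^1f_h\bar u+\tilde\ell(u),\qquad \tilde\ell(u)=\frac1h\int_B\tilde f\cdot u+\frac1h\int_{\Gamma_N}\tilde g\cdot u .$$
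It consists of a horizontal end force $P$, a horizontal body force on $B$, and perturbations $\tilde f\in C^1(\bar B;\mathbb R^2)$ and $\tilde g\in L^\infty(\Gamma_N;\mathbb R^2)$.

The potential $j_h$ will be Lipschitz in its second variable. Hence $J(\phi)=\min_uE(\phi,u)$ is attained. Let $\mathcal G(\phi)$ be the set of ground states, that is, of minimizers. By Fatou's lemma, each of them solves the hemivariational inequality
$$a_\phi(u,w)+\int_0^1j_h^0(x,u_\tau;w_\tau)\ge\ell(w)\qquad\forall w\in\mathbf V_1,$$
where $j_h^0$ is the Clarke directional derivative. The design problem, in either class, is
$$\text{maximize }\ J(\phi)-\mathcal R(\phi)\quad\text{subject to}\quad\frac1h\int_D\phi=m. \tag{2.2}$$

Optimal designs exist whenever the constraint is feasible. Indeed, $J$ is bounded above by $E(\phi,0)$. It is upper semicontinuous for a.e. convergence, being an infimum of continuous functions. The sublevel sets of $\mathcal R$ are sequentially compact for this convergence.

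**Remark 2.1.** Stiffer designs have larger $J$. Without friction, $-2J$ is the compliance. More generally, suppose that $j_h\ge j_h(\cdot,0)=0$, and let $u_t$ be a ground state for the load $t\ell$. Concavity of the least energy in $t$ gives $-J=\int_0^1\ell(u_t)\,dt$, so (2.2) minimizes the compliance averaged along the loading. The energy problem in [1] is written as a minimization. We use the stiffening direction, which is also the direction of the compliance problems there.

### 2.2. Two friction models

Each model comes with a profile $\rho_*:[0,1]\to(\delta,1)$, a state $\hat v$ and an open set $Z\subset(0,1)$. On $Z$, the potential $j_h$ does not depend on $x$, the functions $f_h$ and $\rho_*$ are smooth, and $\rho_*'<0$.

**Model A: general slip weakening.** Let $j:\mathbb R\to\mathbb R$ be even and Lipschitz. Assume that for some $b>0$ the function $g(s)=j(s)-bs$ has a finite limit at $+\infty$, and that
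$$G:=g(+\infty)-\inf g>0 .$$
Here $b$ is the residual friction and $G$ is the fracture energy of [17]. The infimum is attained at some $s_0\ge0$. We add a constant to $j$ so that $g(s_0)=0$.

The law $j(z)=\int_0^{|z|}((a-b)e^{-\alpha t}+b)\,dt$ of [1] satisfies these assumptions for $a>b>0$ and $\alpha>0$. So does its regularization $j_{\tau,\epsilon}$ in [1], for every $\epsilon>0$.

Choose $0<\beta<P$ and $l_0\in(0,1)$. Put $n(x)=P-\beta x$ and $n_0=n(l_0)$, and assume
$$Pn_0<2G,\qquad (P-\beta)^2>2G\delta .$$
This holds, for instance, if $2G\delta<P^2<2G$ and $\beta$ is small. Set
$$j_h(z)=j(z/\sqrt h),\qquad f_h=b/\sqrt h-\beta .$$
Then (2.1) is the ordinary energy of the displacement $u/\sqrt h$ for the fixed tensor $\mathbb C$ and the fixed law $j$. Finally, define
$$\rho_*=\frac{n\min(n,n_0)}{2G},\qquad v_l(x)=\int_{\min(x,l)}^l\frac n{\rho_*},\qquad \hat v=v_1,\qquad Z=(0,1)\setminus\{l_0\}. \tag{2.3}$$
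The state $v_l$ slips on $[0,l)$ and sticks on $[l,1]$.

**Model B: linear slip weakening.** Let
$$j(z)=\int_0^{|z|}\max(a-\kappa t,b)\,dt,\qquad a>b\ge0,\quad\kappa>0,\quad t_c=(a-b)/\kappa .$$
Friction acts on $Z=(1/3,2/3)$, and the rest of $\Gamma_C$ is frictionless. Take any smooth $\rho_*:[0,1]\to(\delta,1)$ with $\rho_*'<0$. Let
$$H=\{v\in H^1(0,1):v(1)=0\},\qquad \Lambda=\min_{v\in H}\frac{\int_0^1\rho_*v'^2}{\int_Zv^2}.$$
The minimizers are the nonzero multiples of a function $\xi$ that is positive on $[0,1)$ and satisfies
$$\rho_*\xi'(x)=-\Lambda\int_0^x\mathbf 1_Z\,\xi. \tag{2.4}$$

Dilating a plane body by a factor $L$ preserves its elastic energy and multiplies its friction energy by $L$. Hence, for $j_h=\mathbf 1_Z(\Lambda/\kappa)j$, the quantity $hE$ is the ordinary energy of the body $(h\Lambda/\kappa)\Omega$ with the law $j$. Renaming $(\Lambda/\kappa)j$ as $j$, we assume from now on that
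$$\kappa=\Lambda,\qquad j_h(x,z)=\mathbf 1_Z(x)j(z).$$
Set $\hat v(x)=\int_x^1(t_c^2-s_*^2\xi'^2)^{1/2}$. Here $s_*>0$ is so small that $s_*\|\xi'\|_\infty<t_c$ and
$$0<\hat v+s\xi<t_c\quad\text{on }\bar Z\quad\text{for }|s|\le2s_* . \tag{2.5}$$
The loads are
$$P=-\rho_*(0)\hat v'(0),\qquad f_h=f=-(\rho_*\hat v')'+\mathbf 1_Z(a-\kappa\hat v). \tag{2.6}$$

In both models $|\hat v'|$ is bounded above and away from zero. Put $\delta_0=0$ in class (S) and $\delta_0=\delta$ in class (P). For a design, define the sectional stiffness and sectional volume by
$$\rho=\frac1h\int_0^hk\,dy,\qquad\vartheta=\frac1h\int_0^h\phi\,dy,\qquad\text{so that}\quad\rho\le\delta_0+(1-\delta_0)\vartheta. \tag{2.7}$$
Let $\vartheta_*=(\rho_*-\delta_0)/(1-\delta_0)$ and $m_*=\int_0^1\vartheta_*$.

**Definition 2.1.** The data are *$r$-admissible* if
$$h<r,\qquad\|\tilde f\|_{C^1}+\|\tilde g\|_\infty+|m-m_*|<r,$$
and, in class (P), also $\eta<r$ and $\varsigma<rh$.

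For fixed $h,\eta,\varsigma$, this defines an open set of loads and volumes.

## 3. Shape sensitivity analysis

For $\zeta\in C_c^\infty(Z)$ and small $t$, let $F_t(x,y)=(x+t\zeta(x),y)$ and $\phi^t=\phi\circ F_t^{-1}$. These stretchings preserve $D$, $B$, the boundary parts and both design classes. A change of variables gives
$$\frac1h\int_D\phi^t=\frac1h\int_D\phi+t\int_0^1\vartheta\zeta',\qquad\mathcal R(\phi^t)\le\frac{\mathcal R(\phi)}{1-|t|\,\|\zeta'\|_\infty}. \tag{3.1}$$
We call $\zeta$ *volume preserving* if $\int\vartheta\zeta'=0$. With $\sigma=\mathbb C\varepsilon(u)$, define
$$\begin{aligned}\mathcal D(u;\zeta)={}&\frac1h\int_Dk\zeta'\Big(\frac12\sigma:\varepsilon(u)-\sigma e_1\cdot\partial_xu\Big)+\int_0^1\zeta'j_h(x,u_\tau)\\&-\int_0^1(\zeta f_h)'\bar u-\frac1h\int_B\partial_x(\zeta\tilde f)\cdot u .\end{aligned} \tag{3.2}$$
This is the expression in [1, Theorem 1] for the velocity $\zeta e_1$, with an extra term because the velocity slides along $\Gamma_C$. The next lemma follows Danskin's argument [18].

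**Lemma 3.1.** *The Eulerian derivative exists and is given by*
$$dJ(\phi;\zeta):=\lim_{t\searrow0}\frac{J(\phi^t)-J(\phi)}t=\min_{u\in\mathcal G(\phi)}\mathcal D(u;\zeta).$$
*If $\phi$ is optimal and $\zeta$ is volume preserving, then*
$$\min_{u\in\mathcal G(\phi)}\mathcal D(u;\zeta)\le\|\zeta'\|_\infty\mathcal R(\phi). \tag{3.3}$$

*Proof.* By a change of variables,
$$E(\phi^t,u\circ F_t^{-1})=E(\phi,u)+t\,\mathcal D(u;\zeta)+o(t),$$
uniformly on bounded subsets of $H^1(\Omega;\mathbb R^2)$. No derivative of $j$ is needed here. Inserting any ground state $u$ shows that the upper limit of the difference quotient is at most $\mathcal D(u;\zeta)$.

Conversely, let $u_t\circ F_t^{-1}\in\mathcal G(\phi^t)$. By Korn's inequality the $u_t$ are bounded, so $E(\phi,u_t)\to J(\phi)$. Every sequence $t\searrow0$ has a subsequence along which $u_t$ converges weakly to a ground state $u$. The friction and load terms converge, hence so does $a_\phi(u_t,u_t)$. The convergence is therefore strong, and
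$$J(\phi^t)-J(\phi)\ge t\,\mathcal D(u_t;\zeta)+o(t)=t\,\mathcal D(u;\zeta)+o(t).$$
This proves the formula. Inequality (3.3) follows from (3.1). ∎

**Remark 3.1.** For a fixed design, $J$ is a continuous concave function of $\tilde f$ on the separable Banach space $C^1(\bar B;\mathbb R^2)$. By Mazur's theorem [19], it is Gâteaux differentiable on a dense $G_\delta$ set. Each ground state supplies a supergradient, so at these loads all ground states agree on $B$. Since $E$ is strictly convex once $u_\tau$ is fixed, the ground state is then unique.

## 4. Asymptotic analysis of thin strips

Fix a model and a design class. We consider sequences of $r$-admissible data with $r\to0$ and index them by $h$. All designs satisfy the volume constraint. Constants $C$ do not depend on the index, and subsequences are not relabelled.

### 4.1. The limit problem

Put $W_h(x,z)=j_h(x,z)-f_h(x)z$. In Model B this does not depend on $h$, and we set $W=W_h$. In Model A we have, as soon as $\beta\sqrt h\le b$,
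$$W_h(z)\ge g(|z|/\sqrt h)+\beta|z|\ge0,\qquad W_h(z)=g(z/\sqrt h)+\beta z\ \text{ for }z\ge0. \tag{4.1}$$
In that model we set $W(z)=G\mathbf 1_{\{z\ne0\}}+\beta|z|$. For $v\in H$ define
$$\Phi_h(v)=\int_0^1W_h(x,v)-Pv(0),\qquad\Phi(v)=\int_0^1W(x,v)-Pv(0),$$
$$\mathcal E(\rho,v)=\frac12\int_0^1\rho v'^2+\Phi(v).$$
Let $J_*$ be the minimum of $\mathcal E(\rho_*,\cdot)$ on $H$, and let $\mathcal S$ be the set of minimizers.

**Lemma 4.1.**

(a) *In Model A, $\mathcal S=\{v_l:l_0\le l\le1\}$. In Model B, $\mathcal S$ consists of the functions $\hat v+s\xi$ that take values in $[0,t_c]$ on $\bar Z$.*

(b) *There is a probability measure $\pi$ on $\mathcal S$, with an atom at $\hat v$, such that $\int_{\mathcal S}v'(x)^2\,d\pi(v)$ equals a constant $c_0^2$ for a.e. $x$.*

(c) *For $v\in\mathcal S$ and $\zeta\in C_c^\infty(Z)$,*
$$\int_0^1\Big[\zeta'\Big(W(x,v)-\frac12\rho_*v'^2\Big)+\zeta\,\partial_xW(x,v)\Big]=-\frac12\int_0^1\zeta\rho_*'v'^2 .$$

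(d) *For no $v\in\mathcal S$ is $v'^2$ constant on $Z$.*

*Proof.* *Model A.* We have $\mathcal E(\rho_*,v)\ge\mathcal E(\rho_*,|v|)$, with equality exactly when $v(0)\ge0$. For $v\ge0$, integration by parts gives $\beta\int v-Pv(0)=\int nv'$. Hence
$$\mathcal E(\rho_*,v)=\int_{\{v>0\}}\Big[\frac{\rho_*}2\Big(v'+\frac n{\rho_*}\Big)^2+G-\frac{n^2}{2\rho_*}\Big].$$
The function $G-n^2/(2\rho_*)$ is negative on $(0,l_0)$ and zero on $[l_0,1]$. Thus $v\ge0$ is a minimizer exactly when $v>0$ a.e. on $(0,l_0)$ and $v'=-n/\rho_*$ a.e. on $\{v>0\}$. Such a function is nonincreasing, so it equals $v_l$ for some $l\ge l_0$. A minimizer of arbitrary sign has $|v|=v_l$ and $v(0)\ge0$, so it also equals $v_l$. This proves (a).

For (b), choose $l\in[l_0,1]$ at random with
$$\operatorname{Prob}(l>x)=\min(n(x),n_0)^2/n_0^2\qquad(0\le x<1).$$
This law has an atom at $l=1$. Since $|v_l'|=2G/\min(n,n_0)$ on $(0,l)$, part (b) holds with $c_0=2G/n_0$. The same formula for $v_l'$ gives (d).

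For (c), let $M=W(v_l)-\frac12\rho_*v_l'^2$. It equals $G+\beta v_l-n^2/(2\rho_*)$ on $(0,l)$, tends to zero at $l$, and vanishes on $(l,1)$. Thus $M$ is Lipschitz. Differentiation gives $M'=\frac12\rho_*'v_l'^2$ a.e., and (c) follows by integration by parts.

*Model B.* We have $j(z)\ge az-\kappa z^2/2$, with equality exactly on $[0,t_c]$. Let $\mathcal E_0$ be $\mathcal E(\rho_*,\cdot)$ with $j$ replaced by this quadratic. By (2.6),
$$\mathcal E_0(\hat v+w)=\mathcal E_0(\hat v)+\frac12\int_0^1\rho_*w'^2-\frac\kappa2\int_Zw^2 . \tag{4.2}$$
Since $\kappa=\Lambda$, the minimizers of $\mathcal E_0$ form the line $\hat v+\mathbb R\xi$. Together with (2.5), this proves (a). For $v=\hat v+s\xi$,
$$v'^2=t_c^2+2s\,\hat v'\xi'+(s^2-s_*^2)\,\xi'^2 . \tag{4.3}$$
Give the values $s=0$ and $s=\pm2s_*$ the probabilities $3/4$ and $1/8$ each. This proves (b) with $c_0=t_c$.

Each $v\in\mathcal S$ solves $(\rho_*v')'=a-\kappa v-f$ on $Z$. There the derivative of $W(x,v)-\frac12\rho_*v'^2$ is $\partial_xW(x,v)+\frac12\rho_*'v'^2$, which gives (c).

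By (2.4), the values of $\xi'$ on $Z$ fill a nondegenerate interval. The analytic functions $1$, $t(t_c^2-s_*^2t^2)^{1/2}$ and $t^2$ are linearly independent. Hence
$$1,\ \hat v'\xi',\ \xi'^2\quad\text{are linearly independent on }Z. \tag{4.4}$$
Since $s$ and $s^2-s_*^2$ cannot both vanish, (4.3) gives (d). ∎

**Lemma 4.2.**

(a) *We have $\Phi_h(v)\ge-C\|v\|_\infty$. If $z_h\to v$ uniformly, then $\liminf\Phi_h(z_h)\ge\Phi(v)$. If moreover $\Phi_h(z_h)\to\Phi(v)$, then $\int\chi W_h(x,z_h)\to\int\chi W(x,v)$ for every $\chi\in C[0,1]$.*

(b) *For each $v\in\mathcal S$ there are smooth functions $z_h$, each vanishing near $x=1$, such that*
$$z_h\to v\text{ in }H^1,\qquad h\|z_h''\|_{L^2}\to0,\qquad\Phi_h(z_h)\to\Phi(v).$$

(c) *Let $\hat z_h$ be the functions in (b) for $v=\hat v$. Let $w_h\to w\in H$ uniformly, with all $w_h$ vanishing on a fixed neighbourhood of $x=1$. Then, for small $|t|$,*
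$$\limsup\big[\Phi_h(\hat z_h+tw_h)-\Phi_h(\hat z_h)\big]\le-t\int_0^1\rho_*\hat v'w' .$$

*Proof.* In Model B, $\Phi_h=\Phi$ is continuous for uniform convergence and $j\ge0$. This gives (a), and (b) follows by smooth approximation at a sufficiently slow rate. Part (c) follows from (2.5) and (4.2).

In Model A, (4.1) gives $\liminf W_h(z_h(x))\ge W(v(x))$. Part (a) follows from Fatou's lemma, applied with the weights $1$ and $\|\chi\|_\infty\pm\chi$.

For (b), let $v=v_l$. Choose smooth $v^i\ge0$ that vanish near $[l,1]$ and converge to $v_l$ in $H^1$. Choose smooth cutoffs $0\le\chi^i\le1$ that equal $1$ on $[0,1-1/i]$ and vanish near $1$. The function $g$ is bounded on $[0,\infty)$ and $g(s_0)=0$. Dominated convergence therefore gives
$$\limsup_{h\to0}\int_0^1g\big(v^i/\sqrt h+s_0\chi^i\big)\le Gl+C/i .$$
Take $z_h=v^i+\sqrt h\,s_0\chi^i$ with $i=i(h)\to\infty$ slowly, and use (a).

For (c), note that $\hat v$ has a positive lower bound on the union of the supports of the $w_h$. For small $|t|$, both $g(\hat z_h/\sqrt h)$ and $g((\hat z_h+tw_h)/\sqrt h)$ tend to $G$ uniformly there. The difference in (c) therefore tends to
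$$t\Big(\beta\int_0^1w-Pw(0)\Big)=t\int_0^1nw'=-t\int_0^1\rho_*\hat v'w'.\qquad∎$$

### 4.2. Nearly optimal designs

Write $\|w\|_k^2=h^{-1}\int_Dk|w|^2$. For all phase fields, and for all shapes with $\|\theta'\|_\infty\le1$, Lemma A.1 gives
$$\|{\rm D}u\|_k+\|\bar u\|_{H^1}+h^{-1}\|u-\bar ue_1\|_k+h^{-1}\|u_\tau-\bar u\|_{L^2}\le C\|\varepsilon(u)\|_k . \tag{4.5}$$
The Lipschitz constant of $j_h$ is at most $Ch^{-1/2}$. For these designs it follows that
$$\Big|E(\phi,u)-\frac12a_\phi(u,u)-\Phi_h(\bar u)\Big|\le o(1)\,\|\varepsilon(u)\|_k . \tag{4.6}$$

For $v\in\mathcal S$ and $z_h$ as in Lemma 4.2(b), put $U_h=(z_h,-\nu_*yz_h')\in\mathbf V_1$. For any sequence of designs,
$$\|\varepsilon(U_h)-v'\varepsilon_*\|_k\to0. \tag{4.7}$$
We write $\hat U_h$ when $v=\hat v$.

**Lemma 4.3.** *Every sequence of designs satisfies $\limsup J(\phi_h)\le J_*$. If $J(\phi_h)\to J_*$, then $E(\phi_h,\hat U_h)-J(\phi_h)\to0$.*

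*Proof.* It suffices to consider subsequences with $\rho_h\overset*\rightharpoonup\rho$ in $L^\infty$. By (2.7), $\int\rho\le\int\rho_*$. We have $(U_h)_\tau=\bar U_h=z_h$. Also $\tilde\ell(U_h)\to0$, by (4.5) for the full rectangle. Hence
$$\limsup J(\phi_h)\le\lim E(\phi_h,U_h)=\mathcal E(\rho,v)\qquad\text{for every }v\in\mathcal S .$$
By Lemma 4.1(b),
$$\int_{\mathcal S}\mathcal E(\rho,v)\,d\pi=J_*+\frac{c_0^2}2\int_0^1(\rho-\rho_*)\le J_* .$$
This proves the first claim. If $J(\phi_h)\to J_*$, the two displays force $\mathcal E(\rho,v)=J_*$ for $\pi$-a.e. $v$. In particular, this holds at the atom $\hat v$. ∎

Suppose that the designs $\phi_h$ satisfy (4.5). Call a sequence $u_h$ *bounded* if $\|\varepsilon(u_h)\|_k\le C$. Ground states are bounded, by (4.6), Lemma 4.2(a) and $E(\phi_h,0)\le C$. Every bounded sequence has a subsequence with
$$\bar u_h\to v\in H\ \text{ uniformly},\qquad q_h:=\frac1h\int_0^hk\,\partial_xu_{h,1}\,dy\rightharpoonup q\ \text{ in }L^2(0,1). \tag{4.8}$$
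We call the sequence of designs *bar-like* if $\rho_h\overset*\rightharpoonup\rho_*$ and if $q=\rho_*v'$ for every bounded subsequence satisfying (4.8). The second requirement excludes a loss of stiffness through microstructure.

**Lemma 4.4.** *If the designs are bar-like, then $J(\phi_h)\to J_*$. Moreover, if $u_h\in\mathcal G(\phi_h)$ and $\bar u_h\to v$ uniformly, then*
$$v\in\mathcal S,\qquad\|\varepsilon(u_h)-v'\varepsilon_*\|_k\to0,\qquad\Phi_h(\bar u_h)\to\Phi(v).$$

*Proof.* Take any subsequence of ground states satisfying (4.8), and put $d_h=\varepsilon(u_h)-v'\varepsilon_*$. Expanding the square gives
$$\frac12a_{\phi_h}(u_h,u_h)=\int_0^1q_hv'-\frac12\int_0^1\rho_hv'^2+\frac1{2h}\int_Dk\,\mathbb Cd_h:d_h .$$
By (4.6) and the bar-like property,
$$J(\phi_h)=\mathcal E(\rho_*,v)+\big[\Phi_h(\bar u_h)-\Phi(v)\big]+\frac1{2h}\int_Dk\,\mathbb Cd_h:d_h+o(1).$$
The first term is at least $J_*$, the bracket has nonnegative lower limit, and the integral is nonnegative. Since $\limsup J(\phi_h)\le J_*$, all claims follow. ∎

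**Proposition 4.1.** *The maximum in (2.2) tends to $J_*$. If $J(\phi_h)-\mathcal R(\phi_h)\to J_*$, then $\mathcal R(\phi_h)\to0$, the designs are bar-like, and $\vartheta_h\overset*\rightharpoonup\vartheta_*$.*

*Proof.* *Step 1: a competitor.* Let $\theta_h=h(\vartheta_*+m-m_*)$. In class (S), take this profile. In class (P), take $\frac12+(\theta_h(x)-y)/\varsigma$, truncated to $[0,1]$. For small $r$ these designs have volume $m$. Their penalties are $O(h)$ and $O(\eta)$, respectively.

Rescale $D$ to the unit square. The coefficients $k$ then converge a.e. to the function $k_0$ that equals $1$ below the graph of $\vartheta_*$ and $\delta_0$ above it. In particular $\rho_h\to\rho_*$. Let $O$ be the open subgraph in class (S), and the open square in class (P).

Consider a bounded sequence satisfying (4.8). On each compact subset of $O$ we eventually have $k\ge\delta$. By (4.5), the rescaled $u_{h,1}$ converge to $v$ in $L^2_{\rm loc}(O)$, and their $x$-derivatives converge weakly to $v'$. The complement of a compact set $K\subset O$ contributes at most $C(\int_{K^c}k_0)^{1/2}+o(1)$ to $q_h$ in $L^1$. Exhausting $O$ gives $q=\rho_*v'$. The competitors are therefore bar-like, and Lemmas 4.3 and 4.4 show that the maximum tends to $J_*$.

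*Step 2: nearly optimal designs.* Let $J(\phi_h)-\mathcal R(\phi_h)\to J_*$. Lemma 4.3 gives $\mathcal R(\phi_h)\to0$ and $J(\phi_h)\to J_*$. In particular, (4.5) eventually holds.

Let $w_h\in\mathbf V_1$ be bounded and vanish on a fixed neighbourhood of $x=1$. Assume that $\bar w_h\to w$ uniformly. By Lemma 4.3,
$$\liminf\big[E(\phi_h,\hat U_h+tw_h)-E(\phi_h,\hat U_h)\big]\ge0 .$$
By (4.6) and Lemma 4.2(c), every limit point $X$ of $a_{\phi_h}(\hat U_h,w_h)$ satisfies
$$t\Big(X-\int_0^1\rho_*\hat v'w'\Big)+Ct^2\ge0$$
for small $t$ of both signs. In view of (4.7), this gives
$$\frac1h\int_Dk\,\hat v'\,\partial_xw_{h,1}\to\int_0^1\rho_*\hat v'w' . \tag{4.9}$$

First take $w_h=w(x)e_1$ with $w(1)=0$ and arbitrary $w'\in C_c^\infty(0,1)$. Since $\hat v'\ne0$, (4.9) shows that $\rho_h\overset*\rightharpoonup\rho_*$.

Next take $w_h=\chi(x)u_h$, where $\chi\in C_c^\infty(0,1)$ and $u_h$ is a bounded sequence satisfying (4.8). By (4.5), $\|u_{h,1}-v\|_k\to0$. Thus (4.9) becomes
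$$\int_0^1\hat v'(\chi q+\rho_*\chi'v)=\int_0^1\rho_*\hat v'(\chi v)' .$$
Hence $q=\rho_*v'$, and the designs are bar-like.

Finally, by (2.7), every weak-$*$ limit of $\vartheta_h$ is at least $\vartheta_*$. It has the same integral $m_*$, so it equals $\vartheta_*$. ∎

### 4.3. The limit of the optimality condition

**Proposition 4.2.** *Let $J(\phi_h)-\mathcal R(\phi_h)\to J_*$, and let $\psi\in C_c^\infty(Z)$ have integral zero.*

(a) *There are volume preserving $\zeta_h$, bounded in $C^1$, such that*
$$\mathcal D(u_h;\zeta_h)\to\frac12\int_0^1\psi v'^2$$
*whenever $u_h\in\mathcal G(\phi_h)$ and $\bar u_h\to v$ uniformly along a subsequence.*

(b) *If the $\phi_h$ are optimal, then along a subsequence there are ground states $u_h$ with $\bar u_h\to v\in\mathcal S$ uniformly and $\int\psi v'^2\le0$.*

*Proof.* Put $\zeta=-\psi/\rho_*'$. Then $\int\vartheta_*\zeta'=(1-\delta_0)^{-1}\int\psi=0$. Choose $\zeta_0\in C_c^\infty(Z)$ with $\int\vartheta_*\zeta_0'=1$, and set
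$$\zeta_h=\zeta-\frac{\int\vartheta_h\zeta'}{\int\vartheta_h\zeta_0'}\,\zeta_0 .$$
These fields are volume preserving. By Proposition 4.1 they converge to $\zeta$ in $C^1$.

We pass to the limit in (3.2). By Lemma 4.4, both $\sigma-v'e_1\otimes e_1$ and $\partial_xu_{h,1}-v'$ tend to zero in $\|\cdot\|_k$. By (4.5), $\partial_xu_{h,2}$ is bounded in this norm. The first integral in (3.2) therefore tends to $-\frac12\int\zeta'\rho_*v'^2$. The remaining terms equal
$$\int_0^1\big[\zeta_h'W_h(x,\bar u_h)-\zeta_hf_h'\bar u_h\big]+o(1).$$
Here $f_h'=0$ in Model A, while $f_h=f$ in Model B. By Lemmas 4.2(a) and 4.4, these terms tend to $\int[\zeta'W(x,v)+\zeta\,\partial_xW(x,v)]$. Lemma 4.1(c) now gives (a).

For (b), choose $u_h$ attaining the minimum in (3.3) for $\zeta_h$, and use $\mathcal R(\phi_h)\to0$. ∎

## 5. Ground states of optimal designs

The following results hold in each of the classes (S) and (P).

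### 5.1. General slip weakening

**Theorem 1.** *Consider Model A. For every $N\in\mathbb N$ and $\gamma>0$ there is $r>0$ such that, for all $r$-admissible data, every optimal design $\phi$ has at least $N$ ground states. Moreover, the Hausdorff distance in $C[0,1]$ between*
$$\{\bar u:u\in\mathcal G(\phi)\}\qquad\text{and}\qquad\{v_l:l_0\le l\le1\}$$
*is less than $\gamma$.*

*Proof.* The values $v_l(0)$ fill a nondegenerate interval. It therefore suffices to show that the Hausdorff distance tends to zero along every sequence of optimal designs with $r\to0$. By Proposition 4.1 and Lemma 4.4,
$$\sup_{u\in\mathcal G(\phi_h)}\operatorname{dist}(\bar u,\mathcal S)\to0 .$$

Suppose that the Hausdorff distance does not tend to zero. The map $l\mapsto v_l$ is continuous. Hence there are a subsequence and an open interval $I\subset(l_0,1)$ such that no $v_l$ with $l\in I$ is a limit of averages of ground states along any further subsequence.

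Choose a nonzero $\psi_0\ge0$ in $C_c^\infty(0,l_0)$. On $I$, the function $\hat v'^2=4G^2/n^2$ is not constant. Hence there is $\psi_1\in C_c^\infty(I)$ with
$$\int\psi_1\hat v'^2=0,\qquad\int\psi_1=-\int\psi_0 .$$
The function $\psi=\psi_0+\psi_1$ has integral zero. For every $l\in[l_0,1]\setminus I$,
$$\int_0^1\psi v_l'^2=\int_0^l\psi\hat v'^2=\int\psi_0\hat v'^2>0 .$$
Proposition 4.2(b) therefore gives ground states whose averages converge to some $v_l$ with $l\in I$. This is a contradiction. ∎

The proof has a direct mechanical reading. If no ground state has its slip front in $I$, material can be saved inside $I$ at no cost to any ground state. Moving it toward the loaded end then stiffens all of them.

**Remark 5.1.** The body force can be dropped when the residual friction is small. Take $f_h=0$ and $j_h(z)=g(|z|/\sqrt h)+\beta|z|$, which corresponds to residual friction $\beta\sqrt h$. Then (4.1) and the Lipschitz bound on $j_h$ still hold, and the proof is unchanged.

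### 5.2. Linear slip weakening

In Model B, define
$$\lambda_1(\phi)=\min\big\{a_\phi(w,w):w\in\mathbf V_1,\ \|w_\tau\|_{L^2(Z)}=1\big\}.$$
The function $j(z)+\kappa z^2/2$ is convex. Thus $E(\phi,\cdot)$ is convex if $\kappa\le\lambda_1(\phi)$, and strictly convex if $\kappa<\lambda_1(\phi)$. The strict inequality is the smallness condition of [1] with the best constants.

**Theorem 2.** *Consider Model B. There is $r>0$ such that, for all $r$-admissible data, every optimal design satisfies*
$$\lambda_1(\phi)=\kappa ,$$
*and its ground states form a convex set with more than one point.*

*Proof.* Suppose that the conclusion fails for a sequence of optimal designs with $r\to0$. By (4.3) and (4.4), there is $\psi\in C_c^\infty(Z)$ with integral zero such that
$$\int\psi(\hat v'+s\xi')^2=s^2-s_*^2\qquad\text{for all }s.$$
Proposition 4.2(b) gives, along a subsequence, ground states $u_h$ with $\bar u_h\to v=\hat v+s\xi$ and $|s|\le s_*$.

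By (2.5) and Lemma A.2, for small $h$ the trace $(u_h)_\tau$ takes its values on $Z$ in a compact subset of $(0,t_c)$. There $j$ is quadratic. So, if $w\in\mathbf V_1$ has bounded trace $w_\tau$ and $|t|$ is small,
$$0\le E(\phi_h,u_h+tw)+E(\phi_h,u_h-tw)-2E(\phi_h,u_h)=t^2\Big(a_{\phi_h}(w,w)-\kappa\int_Zw_\tau^2\Big).$$
Such fields are dense in $\mathbf V_1$, as one sees by truncating the first component. Hence $\lambda_1(\phi_h)\ge\kappa$, and $E(\phi_h,\cdot)$ and $\mathcal G(\phi_h)$ are convex.

By Lemma 4.1(d), there is another $\psi$ with integral zero and $\int\psi v'^2>0$. Proposition 4.2(b) gives, along a further subsequence, ground states whose averages have a limit different from $v$. Thus $\mathcal G(\phi_h)$ eventually has at least two points. This excludes strict convexity, so $\lambda_1(\phi_h)=\kappa$. The conclusion holds along this subsequence, which is a contradiction. ∎

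### 5.3. Consequences for shape gradients

**Theorem 3.** *In either model there are $c,r>0$ with the following property. Let the data be $r$-admissible, and let $\phi$ be a design whose objective is within $r$ of the maximum in (2.2). Then $\mathcal R(\phi)<c$, and for every $u\in\mathcal G(\phi)$ there is a volume preserving $\zeta$ with*
$$\|\zeta'\|_\infty\le1,\qquad\mathcal D(u;\zeta)\ge2c .$$
*If $\phi$ is optimal, then $\zeta\mapsto dJ(\phi;\zeta)$ is not linear.*

*Proof.* Suppose that no $c,r$ give the lower bound. Then there are nearly optimal designs, with $r\to0$, and ground states $u_h$ for which the supremum of $\mathcal D(u_h;\zeta)$ over these $\zeta$ tends to zero. Along a subsequence, $\bar u_h\to v\in\mathcal S$. Proposition 4.2(a) gives $\int\psi v'^2=0$ for all $\psi\in C_c^\infty(Z)$ with integral zero. This contradicts Lemma 4.1(d). By Proposition 4.1, we may decrease $r$ so that also $\mathcal R(\phi)<c$.

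Let $\phi$ be optimal, and take $u$ and $\zeta$ as in the statement. Lemma 3.1 gives $dJ(\phi;\zeta)<c$ and $dJ(\phi;-\zeta)\le-2c$. Their sum is negative, so $dJ(\phi;\cdot)$ is not linear. ∎

## 6. Conclusions

Stiffness optimization can destroy the generic uniqueness of the ground state. For open sets of data, optimal designs have arbitrarily many ground states, and smoothing the friction law does not prevent this. With linear weakening, they can lie exactly at the uniqueness threshold and have a continuum of ground states. In these examples no single ground state satisfies the first-order optimality condition, so a test for optimality must use several at once.

Our results concern thin plane strips and the energy objective. We have not obtained a growth rate for the number of ground states, and we leave open the corresponding question for the compliance at the final load.

## Appendix A. Estimates on thin domains

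**Lemma A.1.** *Inequality (4.5) holds with $C=C(\delta)$ for all phase fields and for all shapes with $\|\theta'\|_\infty\le1$.*

*Proof.* We use the following form of Korn's inequality [20, Chapter I, §2]. If a domain $\omega$ of diameter $R$ is star-shaped with respect to a disc $K$ of radius $R_1$, then
$$\|{\rm D}u\|_{L^2(\omega)}\le C\big(\|\varepsilon(u)\|_{L^2(\omega)}+\|{\rm D}u\|_{L^2(K)}\big),$$
where $C$ depends only on an upper bound for $R/R_1$.

Cover $(0,1)$ by subintervals $I$ of length $\delta h/4$ with bounded overlap. The only rigid motions with $u_2=0$ on $I\times\{0\}$ are horizontal translations. The usual Korn inequality and scaling therefore bound ${\rm D}u$ by $\varepsilon(u)$ in $L^2(I\times(0,\delta h))$.

The part of $\Omega$ above $I$ has diameter at most $2h$. By the slope bound, it is star-shaped with respect to the disc inscribed in $I\times(0,\delta h/4)$. Summing over $I$ and using $\delta\le k\le1$ on $\Omega$, we obtain $\|{\rm D}u\|_k\le C\|\varepsilon(u)\|_k$.

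The bound for $\bar u$ follows from Jensen's inequality and $\bar u(1)=0$. The other two terms are bounded by integrating $\partial_yu$ along vertical segments and using $u_2(\cdot,0)=0$. ∎

**Lemma A.2.** *In Model B, for small $r$, the ground states of the designs in Lemma A.1 satisfy $\|u_\tau-\bar u\|_{L^\infty(Z)}\le C\sqrt h$.*

*Proof.* We use hole filling [21]. Fix $x_0\in Z$ and put $R_0=\delta h$. For $R\le R_0$, let $Q_R\subset B$ be the half disc of radius $R$ centred at $(x_0,0)$, and let $I_R$ be its base. Set $\omega(R)=\int_{Q_R}|\varepsilon(u)|^2$. Since ground states are bounded, $\omega(R_0)\le Ch$.

Korn's inequality on the half annulus, with $u_2=0$ on its flat part, gives a number $c_R$ such that
$$\int_{Q_R\setminus Q_{R/2}}|u-c_Re_1|^2\le CR^2\big(\omega(R)-\omega(R/2)\big).$$
Korn's inequality and the trace inequality on $Q_R$ then give
$$\|u-c_Re_1\|_{L^2(Q_R)}+\|u_\tau-c_R\|_{L^1(I_R)}\le CR\,\omega(R)^{1/2}. \tag{A.1}$$

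Let $0\le\chi\le1$ equal $1$ on $Q_{R/2}$ and $0$ outside $Q_R$, with $|\nabla\chi|\le C/R$. Compare the values of $hE$ at $u$ and at $u-\chi(u-c_Re_1)$. By (A.1), the friction and load terms change by at most $ChR\,\omega(R)^{1/2}$. Therefore
$$\omega(R/2)\le C\big(\omega(R)-\omega(R/2)\big)+ChR\,\omega(R)^{1/2}.$$
It follows that $\omega(R/2)\le\frac C{C+1}\omega(R)+ChR/R_0$. Iteration gives $\omega(2^{-i}R_0)\le Ch\,\varrho^{2i}$ with a fixed $\varrho<1$.

By (A.1), the means of $u_\tau$ over consecutive intervals $I_{2^{-i}R_0}$ differ by at most $C\sqrt h\,\varrho^i$. By (4.5), the mean over $I_{R_0}$ differs from $\bar u(x_0)$ by at most $C\sqrt h$. Summing proves the estimate at every Lebesgue point $x_0$ of $u_\tau$. ∎

## References

1. Y. Tan, F. Feng, S. Zhu, Shape design with phase field methods for structural hemivariational inequalities in contact problems, arXiv:2512.14226.
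2. W. Han, M. Sofonea, M. Barboteu, Numerical analysis of elliptic hemivariational inequalities, SIAM J. Numer. Anal. 55 (2017).
3. I. R. Ionescu, J.-C. Paumier, On the contact problem with slip displacement dependent friction in elastostatics, Int. J. Eng. Sci. 34 (1996).
4. M. Kočvara, M. Zibulevsky, J. Zowe, Mechanical design problems with unilateral contact, RAIRO Modél. Math. Anal. Numér. 32 (1998).
5. S. Adly, L. Bourdin, F. Caubet, A. Jacob de Cordemoy, Shape optimization for variational inequalities: the scalar Tresca friction problem, arXiv:2410.11750.
6. L. Bourdin, F. Caubet, A. Jacob de Cordemoy, Shape optimization involving the Tresca friction law in a 2D linear elastic model, arXiv:2411.10158.
7. Z. Denkowski, S. Migórski, Optimal shape design problems for a class of systems described by hemivariational inequalities, J. Global Optim. 12 (1998).
8. P. Penzler, M. Rumpf, B. Wirth, A phase-field model for compliance shape optimization in nonlinear elasticity, ESAIM Control Optim. Calc. Var. 18 (2012).
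9. A. Hadj Slimane, P. E. Farrell, A. Paganini, À. Ferrer, Controlling the energy jump of multistable structures using shape optimization, arXiv:2609.12816.
10. J. M. T. Thompson, Optimization as a generator of structural instability, Int. J. Mech. Sci. 14 (1972).
11. N. Olhoff, S. H. Rasmussen, On single and bimodal optimum buckling loads of clamped columns, Int. J. Solids Struct. 13 (1977).
12. S. J. Cox, M. L. Overton, On the optimal design of columns against buckling, SIAM J. Math. Anal. 23 (1992).
13. E. Cherkaev, A. Cherkaev, Principal compliance and robust optimal design, J. Elasticity 72 (2003).
14. A. A. Lone, R. T. Durai Prabhakaran, T. N. Tak, T. Rabczuk, X. Zhuang, Constitutive-set mechanics: variational mechanics on an admissible set of constitutive laws, arXiv:2610.07151.
15. S. Mostovoy, P. B. Crosley, E. J. Ripling, Use of crack-line-loaded specimens for measuring plane-strain fracture toughness, J. Materials 2 (1967).
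16. Y. Gao, H. Yao, Homogenizing interfacial shear stress via thickness gradient, J. Mech. Phys. Solids 131 (2019).
17. A. C. Palmer, J. R. Rice, The growth of slip surfaces in the progressive failure of over-consolidated clay, Proc. R. Soc. Lond. A 332 (1973).
18. J. M. Danskin, The theory of max-min, with applications, SIAM J. Appl. Math. 14 (1966).
19. R. R. Phelps, Convex Functions, Monotone Operators and Differentiability, 2nd ed., Springer, 1993.
20. O. A. Oleinik, A. S. Shamaev, G. A. Yosifian, Mathematical Problems in Elasticity and Homogenization, North-Holland, 1992.
21. K.-O. Widman, Hölder continuity of solutions of elliptic systems, Manuscripta Math. 5 (1971).
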